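# The Value of the Learning-Rate Game in Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurate synchronous Q-learning can be made by tuning its learning rate. For $S$ states, $A$ actions, effective horizon $H=1/(1-\gamma)$ and $T$ rounds, the best worst-case expected error is, up to absolute constants,

$$\min\Big\{H,\ \sqrt{\big(H^4\log A+H^3\log S\big)/T}\Big\}.$$

The schedule $\alpha_t=3H/(2t+3H)$ attains this rate. The lower bound holds for every schedule and every average of the iterates. For one state with Gaussian rewards we also find the exact asymptotic Nash equilibrium between the tuner and the environment, and it is given by the same schedule.

## 1 - Introduction

Q-learning estimates optimal action values from sampled transitions, and its accuracy depends on the learning rate. Small rates are slow to forget the initial guess. Large rates admit noise, which the maximum over actions turns into overestimation (Thrun & Schwartz, 1993).

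Watkins and Dayan (1992) proved convergence of the update

$$Q_t(s,a)=(1-\alpha_t)Q_{t-1}(s,a)+\alpha_t\Big[R_t(s,a)+\gamma\max_{a'}Q_{t-1}\big(s'_t(s,a),a'\big)\Big]\tag{1}$$

under suitably decreasing rates. Here $R_t$ is a sampled reward and $s'_t$ a sampled next state.

Osei Bonsu (2024) treats tuning as a two-player game, and his Theorem 4 asserts that the equilibrium rate tends to $\cos45^\circ\approx0.707$. The payoffs of that game do not measure the distance to the optimal values $Q^*$, and Section 7 shows that such a rate can prevent convergence. We therefore keep the question and take the estimation error as the payoff.

Wainwright (2019) analyses the rate $\alpha_t=H/(t+H)$ and reaches accuracy $\varepsilon$ in about $H^5/\varepsilon^2$ rounds. Li et al. (2024), the closest earlier work, show that order $H^4\varepsilon^{-2}\log^4T\,\log(SAT/\delta)$ rounds suffice with probability $1-\delta$ when $\varepsilon\le1$. They also show that $H^4/\varepsilon^2$ is necessary, up to logarithms, for constant and rescaled linear rates. Their upper bound is still the one presented by Chen et al. (2026).

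Peng (2026) treats a single trajectory with two logarithmic factors, and extends the quartic lower bound to constant rates chosen from a pilot sample. X. Li et al. (2023) obtain $H^3/\varepsilon^2$ for averaged iterates, for large $T$ and under a Lipschitz condition on greedy policies. Zhang and Xie (2026) show that tied actions can cause a stationary bias of order $\sqrt\alpha$.

We improve on the synchronous results in three ways:

- Theorem 1 removes every factor of $\log T$, and removes $\log(S/\delta)$ from the $H^4$ term.
- Theorem 2 gives a lower bound for all schedules and averages, with no logarithmic loss and the correct dependence on $A$. These bounds lead to our main result, Theorem 3, which gives the value of the game up to absolute constants.
- Theorem 4 uses an angle argument to find an exact equilibrium constant in the one-state game. It is $t(1-\gamma)\alpha_t\to3/2$.

## 2 - Key Definitions

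1. Markov Decision Process (MDP):
   - An MDP has $S$ states, $A$ actions, a transition kernel $P$ and a discount factor $\gamma\in[1/2,1)$. Thus $H=1/(1-\gamma)\ge2$.
   - Rewards may be random. They lie in $[0,1]$, except in the Gaussian game of Theorem 4.

2. Optimal Values:
   - $Q^*$ is the unique solution of $Q^*(s,a)=\mathbb E[R(s,a)+\gamma V^*(s')]$, where $V^*(s)=\max_aQ^*(s,a)$.

3. Synchronous Q-Learning:
   - Start from $Q_0=0$. In each round, draw a fresh independent sample for every pair $(s,a)$ and apply Eqn(1).
   - Write $V_t(s)=\max_aQ_t(s,a)$. For rewards in $[0,1]$, all entries of $Q_t$ and $Q^*$ lie in $[0,H]$.

4. Schedule:
   - A schedule is any deterministic sequence $\alpha\in[0,1]^T$, shared by all pairs $(s,a)$.
   - We write $\Pi_t=\prod_{k=1}^t(1-\alpha_k/H)$. For given samples, round $t$ is a contraction with factor $1-\alpha_t/H$ in the maximum norm $\|\cdot\|$.

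5. Average of Iterates:
   - This is a convex combination $\widehat Q=\sum_{t=0}^T\omega_tQ_t$ with deterministic weights. The last iterate and the Polyak–Ruppert average are examples.

6. Loss:
   - The loss of schedule $\alpha$ on the MDP $M$ is $L(\alpha,M)=\mathbb E\|Q_T-Q^*\|$.

## 3 - Theorem 1

*Let $\alpha_0=1$ and suppose $0\le1/\alpha_t-1/\alpha_{t-1}\le1/H$ for all $t\ge1$. For $\delta\in(0,1]$ put $\Lambda=H\log A+\log(2S/\delta)$. Then, for every MDP and every $T$,*

$$\mathbb P\Big(\|Q_T-Q^*\|>7H\sqrt{\alpha_T\Lambda}\Big)\le\delta\qquad\text{and}\qquad\mathbb E\|Q_T-Q^*\|\le7H\sqrt{\alpha_T\Lambda}.$$

We bound an exponential moment of each entry after adding a small quadratic term, whose curvature absorbs the sampling noise. Chen, Maguluri and Zubeldia (2025) use exponential moments for contractive stochastic approximation. The quadratic term plays the role of the total-variance bound of Azar et al. (2013) and the quadratic certificate of Peng (2026), but here it is applied to the iterate itself.

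**Lemma 1:** Let $0<\alpha\le2/25$, $\beta>0$ and $\sigma=\alpha\beta\le1/5$. Put $\psi(x)=x+4\sigma(x-\frac12)^2$. For $x\in[0,1]$ and any random $Z\in[0,1]$,

$$\mathbb E\exp\big(\beta\psi((1-\alpha)x+\alpha Z)\big)\le\exp\big(\beta(1-\alpha)\psi(x)+\beta\alpha\,\mathbb E\psi(Z)\big).$$

Proof: Let $\xi=\beta[\psi((1-\alpha)x+\alpha Z)-\psi(x)]$. Since $\psi$ is quadratic,

$$\xi=\sigma[\psi(Z)-\psi(x)]-4(1-\alpha)\sigma^2(Z-x)^2.$$

On $[0,1]$ we have $0<\psi'\le9/5$. Hence $|\xi|\le\frac95\sigma|Z-x|\le1$ and $\xi^2\le4(1-\alpha)\sigma^2(Z-x)^2$. Therefore

$$e^\xi\le1+\xi+\xi^2\le1+\sigma[\psi(Z)-\psi(x)].$$

Take expectations and use $1+y\le e^y$. Q.E.D.

**Proof of Theorem 1:** Set $X_t=Q_t/H$ and $X^*=Q^*/H$. Define

$$\beta_t=\sqrt{\Lambda/\alpha_t},\qquad\sigma_t=\sqrt{\Lambda\alpha_t},\qquad\psi_t(x)=x+4\sigma_t(x-\tfrac12)^2,$$

and let $U_t=\psi_t(X_t)-X^*$ entrywise. Then $\beta_t\sigma_t=\Lambda$ and $\psi_t\le\psi_{t-1}$. Also $x\le\psi_t(x)\le x+\sigma_t$ on $[0,1]$. We prove by induction on $t$ that

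$$\mathbb E\,e^{\beta_tU_t(s,a)}\le e^{6\Lambda}\quad\text{for all }(s,a).\tag{2}$$

If $\sigma_t>1/5$, then $\beta_tU_t\le\beta_t(1+\sigma_t)\le6\Lambda$ surely. This covers $t=0$, because $\Lambda\ge\log2$.

Suppose instead that $\sigma_t\le1/5$. Then $\alpha_t=\sigma_t^2/\Lambda\le2/25$. The normalized target at $(s,a)$ is $Z=(1-\gamma)R+\gamma\max_{a'}X_{t-1}(s',a')$. By convexity of $\psi_t$,

$$\psi_t(Z)\le(1-\gamma)(R+\sigma_t)+\gamma\,\psi_t\big(\max_{a'}X_{t-1}(s',a')\big).$$

Evaluating at the maximizing action gives

$$\psi_t\big(\max_{a'}X_{t-1}(s',a')\big)\le\max_{a'}U_{t-1}(s',a')+\max_{a'}X^*(s',a').\tag{3}$$

By Lemma 1 and the Bellman equation, the expectation of $e^{\beta_tU_t(s,a)}$ given the past is at most

$$\exp\Big(\frac{\alpha_t\Lambda}H+\beta_t(1-\alpha_t)U_{t-1}(s,a)+\beta_t\alpha_t\gamma\sum_{s'}P(s'|s,a)\max_{a'}U_{t-1}(s',a')\Big).$$

Let $r=\beta_t/\beta_{t-1}$. The assumption on the schedule gives $r\le(1-\alpha_t/H)^{-1/2}$. So the weights $r(1-\alpha_t)$ and $r\alpha_t\gamma P(s'|s,a)$ have total

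$$w=r(1-\alpha_t/H)\le1-\alpha_t/(2H),$$

and $r\gamma\le w\le1$. By induction, $\mathbb E\exp(\beta_{t-1}\max_{a'}U_{t-1}(s',a'))\le Ae^{6\Lambda}$. Hölder's inequality with these weights yields

$$\log\mathbb E\,e^{\beta_tU_t(s,a)}\le\frac{\alpha_t\Lambda}H+6\Lambda w+\alpha_t\log A\le6\Lambda+\frac{\alpha_t}H\,(H\log A-2\Lambda)\le6\Lambda.$$

This proves Eqn(2).

The same induction applies to $U'_t=\psi_t(1-X_t)-(1-X^*)$, with $1-R$ and $1-Z$ in place of $R$ and $Z$. Only Eqn(3) changes. When $\sigma_t\le1/5$ the function $\psi_t$ is increasing, so for an optimal action $a^*$ at $s'$,

$$\psi_t\big(1-\max_{a'}X_{t-1}(s',a')\big)\le U'_{t-1}(s',a^*)+1-\max_{a'}X^*(s',a').$$

Finally, $X_T-X^*\le U_T$ and $X^*-X_T\le U'_T$. Summing over entries and both signs gives

$$\mathbb E\,e^{\beta_T\|X_T-X^*\|}\le2SA\,e^{6\Lambda}\le\delta e^{7\Lambda}.$$

Markov's inequality gives the first claim and Jensen's inequality the second. Q.E.D.

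## 4 - Theorem 2

*Let $A\ge2$. There is a four-state MDP $M^\circ$, depending only on $A$ and $\gamma$, such that for every $T$, every schedule and every average of iterates $\widehat Q$,*

$$\big\|\mathbb E\widehat Q-Q^*\big\|\ge\frac1{32400}\min\Big\{H,\ H^2\sqrt{\frac{\log A}T}\Big\}.$$

### 4.1 - Game Environment

As in Li et al. (2024), we use tied actions with a small probability of absorption.

- State 0 is absorbing, with reward 0.
- State 1 is absorbing, with reward 1.
- At state 2 every action pays 1. It leads to state 0 with probability $q=1/H$, and to state 3 otherwise.
- At state 3, action 1 pays 1 and leads to state 2. Every other action pays $1/2$ and stays at state 3.

The Bellman equation is solved by $V^*(2)=1+\gamma^2V^*(3)$ and $V^*(3)=1+\gamma V^*(2)$. Indeed these give $V^*(3)=(1+\gamma)/(1-\gamma^3)\ge H/2$, so action 1 is optimal at state 3.

Induction in Eqn(1) shows that on every sample path

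$$Q_t(0,a)=0,\qquad Q_t(1,a)=H(1-\Pi_t),\qquad V_t(3)\ge Q_t(3,2)\ge\tfrac H2(1-\Pi_t).\tag{4}$$

### 4.2 - Spread Between Tied Actions

Set

$$\kappa=\frac1{144}\min\Big\{1,\ H\sqrt{\frac{\log A}T}\Big\},\qquad\tau=\frac{2\kappa}{\log A},\qquad\eta=\frac{2048\,\kappa^3}{H\log A}.$$

These choices give $T\eta\le\kappa H/9$. For $v\in\mathbb R^A$ with coordinate mean $\bar v$, define the spread and its softmax version by

$$G(v)=\max_av_a-\bar v,\qquad\varphi(v)=\tau\log\Big(\frac1A\sum_ae^{v_a/\tau}\Big)-\bar v.$$

The function $\varphi$ is convex and satisfies $0\le\varphi\le G$. It is unchanged when a constant is added to all coordinates.

**Lemma 2:** Let $B\in\{0,1\}^A$ have independent Bernoulli$(q)$ entries. Let $\alpha\in[0,1]$ and $h\ge0$, and put $D=\mathbb E\varphi((1-\alpha)v-hB)-\varphi(v)$. Then $D\ge-\alpha G(v)$. If $h\ge\alpha H/8$, then also

$$D\ge\alpha\big(\kappa-2G(v)\big)-\eta.$$

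Proof: Since $\langle\nabla\varphi(v),v\rangle\le G(v)$, convexity gives $\varphi((1-\alpha)v)\ge\varphi(v)-\alpha G(v)$. Hence $D\ge J-\alpha G(v)$, where

$$J=\mathbb E\varphi((1-\alpha)v-hB)-\varphi((1-\alpha)v).$$

Let $p$ be the probability vector with $p_a\propto e^{(1-\alpha)v_a/\tau}$. Put $Y=\sum_ap_aB_a\in[0,1]$ and $u=1-e^{-h/\tau}$. Then

$$J=\tau\big[\mathbb E\log(1-uY)-q\log(1-u)\big]=\tau\sum_{k\ge2}\frac{u^k}k\big(q-\mathbb EY^k\big).$$

For $k\ge2$ we have $\mathbb EY^k\le\mathbb EY^2=q^2+q(1-q)\sum_ap_a^2$. Therefore

$$J\ge q(1-q)\Big(1-\sum_ap_a^2\Big)\,\tau\Big(\frac h\tau-1+e^{-h/\tau}\Big)\ge0.\tag{5}$$

This proves the first claim. For the second, we distinguish two cases.

*Case 1: $\max_ap_a\le3/4$.* Then $1-\sum_ap_a^2\ge1/4$. For $\epsilon\in[0,1)$ and all $y$,

$$(1-\epsilon)y-1+e^{-y}\ge-(1-\epsilon)\log(1-\epsilon)-\epsilon\ge-\epsilon^2,$$

where the first step minimizes over $y$. Use this in Eqn(5) with $y=h/\tau$ and $\epsilon=64\kappa$:

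$$J\ge\frac\gamma{4H}\big(64\kappa h-4096\,\tau\kappa^2\big)\ge\alpha\kappa-\eta.$$

*Case 2: $p_b>3/4$ for some $b$.* Then $v_b$ is the largest coordinate and $\sum_{a\ne b}e^{-(v_b-v_a)/\tau}<1/3$. Since $\sum_{a\ne b}(v_b-v_a)=AG(v)$, Jensen's inequality gives

$$G(v)\ge\tau\,\frac{A-1}A\log\big(3(A-1)\big)\ge\frac\tau2\log A=\kappa.$$

Hence $D\ge-\alpha G(v)\ge\alpha(\kappa-2G(v))$. Q.E.D.

**Proof of Theorem 2:** Put $g_t=\mathbb EG(Q_t(2,\cdot))$ and $\varphi_t=\mathbb E\varphi(Q_t(2,\cdot))$. Up to a constant vector, $Q_t(2,\cdot)$ equals $(1-\alpha_t)Q_{t-1}(2,\cdot)-hB$. Here $B$ marks the transitions to state 0, and $h=\alpha_t\gamma V_{t-1}(3)$.

If $\Pi_{t-1}\le1/2$, then $h\ge\alpha_tH/8$ by Eqn(4), and the second claim of Lemma 2 applies conditionally on the past. If $\Pi_{t-1}>1/2$, we use the first claim. In both cases

$$\varphi_t-\varphi_{t-1}\ge\alpha_t\big(\kappa-2\kappa\Pi_{t-1}-2g_{t-1}\big)-\eta.\tag{6}$$

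The truncated sequence $f_t=\min\{\varphi_t,\kappa\}$ also satisfies Eqn(6). If $\varphi_t\le\kappa$, this is because $f_t-f_{t-1}\ge\varphi_t-\varphi_{t-1}$. Otherwise $f_t-f_{t-1}=\kappa-f_{t-1}\ge\alpha_t(\kappa-f_{t-1})\ge\alpha_t(\kappa-g_{t-1})$.

Next we show that spread accumulates as bias. Let $d_t=\frac1A\sum_a\mathbb EQ_t(2,a)-V^*(2)$ and $d'_t=\mathbb EQ_t(3,1)-V^*(3)$. Then

$$d_t\ge(1-\alpha_t)d_{t-1}+\alpha_t\gamma^2d'_{t-1},\qquad d'_t=(1-\alpha_t)d'_{t-1}+\alpha_t\gamma(d_{t-1}+g_{t-1}).$$

Put $z_t=d_t+\sqrt\gamma\,d'_t$ and $\rho=1-\gamma^{3/2}$. For $\gamma\in[1/2,1)$ we have $\gamma^{3/2}\ge1/3$ and $5/4\le\rho H\le3/2$. Thus

$$z_t\ge(1-\rho\alpha_t)z_{t-1}+\alpha_tg_{t-1}/3.\tag{7}$$

Define $\Phi_t=6z_t+13H\Pi_t+f_t-\kappa/\rho$. When we combine Eqn(7) with Eqn(6) for $f_t$, the terms in $g_{t-1}$ cancel:

$$\Phi_t-(1-\rho\alpha_t)\Phi_{t-1}\ge\alpha_t\Pi_{t-1}\big[13(\rho H-1)-2\kappa\big]+\rho\alpha_tf_{t-1}-\eta\ge-\eta.$$

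Also $\Phi_0\ge-12H+13H-\kappa H\ge0$. By induction, $\Phi_t\ge-t\eta$.

Now consider the linear functional

$$\ell(\Delta)=\frac6A\sum_a\Delta(2,a)+6\sqrt\gamma\,\Delta(3,1)-13\,\Delta(1,1),$$

which satisfies $|\ell(\Delta)|\le25\|\Delta\|$. For every $t\le T$,

$$\mathbb E\,\ell(Q_t-Q^*)=6z_t+13H\Pi_t\ge\kappa\,\frac{1-\rho}\rho-T\eta\ge\frac{2\kappa H}9-\frac{\kappa H}9=\frac{\kappa H}9.\tag{8}$$

By linearity the same bound holds for $\widehat Q$. Hence $\|\mathbb E\widehat Q-Q^*\|\ge\kappa H/225$, which is the stated bound. Q.E.D.

**Corollary 1:** There is an absolute constant $C$ with the following property. Enlarge $M^\circ$ to contain $n\ge CT^2\log(2T)$ copies of the pair of states $\{2,3\}$. Then the expected error is at least half the bound of Theorem 2, even if the rates and averaging weights are chosen after seeing all the samples.

Proof: Let $\bar\ell_t(\alpha)$ be the average of $\ell(Q_t-Q^*)$ over the copies. For fixed $\alpha$ and $t$, its $n$ terms are independent. Each lies in an interval of length $12H$ and has mean at least $\kappa H/9$ by Eqn(8).

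Changing one rate by $\epsilon$ changes all later iterates by at most $H\epsilon$. So rounding $\alpha$ to a grid of mesh $\kappa/(900T)$ changes $\bar\ell_t$ by at most $\kappa H/36$.

Since $\kappa\ge1/(144\sqrt T)$, the number $N$ of pairs (grid point, $t$) satisfies $\log N=O(T\log(2T))$. By Hoeffding's maximal inequality, the expected maximum of $\mathbb E\bar\ell_t(\alpha)-\bar\ell_t(\alpha)$ over these pairs is at most $6H\sqrt{2\log N/n}$. This is at most $\kappa H/36$ when $C$ is large.

Hence $\mathbb E\min_{\alpha,t}\bar\ell_t(\alpha)\ge\kappa H/18$. On every sample path, every convex combination of iterates has error at least $\min_{\alpha,t}\bar\ell_t(\alpha)/25$. Q.E.D.

## 5 - Theorem 3 (Main Theorem)

*Let $S\ge4$, $A\ge1$, $\gamma\in[1/2,1)$ and $T\ge1$. Put*

$$\mathcal E=\min\Bigg\{H,\ \sqrt{\frac{H^4\log A+H^3\log(2S)}T}\Bigg\},\qquad\alpha^*_t=\frac{3H}{2t+3H}.$$

*Then, with $M$ ranging over all MDPs with these parameters,*

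$$10^{-5}\,\mathcal E\ \le\ \inf_\alpha\sup_ML(\alpha,M)\ \le\ \sup_ML(\alpha^*,M)\ \le\ 9\,\mathcal E.$$

*The lower bound also holds for every average of iterates. For an absolute constant $C'$ and $S\ge C'T^2\log(2T)$, it holds even when the rates and weights depend arbitrarily on the samples.*

### 5.1 - Game Setup

- Player 1, the tuner, chooses a schedule and seeks a small loss.
- Player 2, the environment, chooses an MDP, possibly at random, and seeks a large loss.

We give one strategy for each player. The environment mixes $M^\circ$ with the following family, which is of the kind used by Azar et al. (2013). We include the standard testing argument in order to cover all $T$.

**Lemma 3:** Let $n=S-1\ge3$. There are MDPs $M_1,\dots,M_n$ on which every estimator of $Q^*$ from $T$ rounds has average expected error at least

$$\frac1{108}\min\Big\{H,\ \sqrt{H^3\log(2S)/T}\Big\}.$$

Proof: Define $M_0$ as follows. State 0 is absorbing with reward 0. At each state $j\in\{1,\dots,n\}$, action 1 pays 1, leads to state 0 with probability $1/H$, and otherwise stays at $j$. All other actions pay 0 and lead to state 0.

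To obtain $M_j$, lower the exit probability of $(j,1)$ to $(1-u)/H$, where

$$u^2=\min\{1,\ (H-1)\log(n/2)/T\}.$$

This raises $Q^*(j,1)$ from $H/(1+\gamma)$ to $H/(1+\gamma-\gamma u)$, an increase of at least $2Hu/9$. Let $F_j$ be the event that the estimate is at distance less than $Hu/9$ from the optimal table of $M_j$. The events $F_1,\dots,F_n$ are disjoint.

Under $M_0$, the likelihood ratio of $M_j$ has second moment $(1+u^2/(H-1))^T\le n/2$. Two uses of Cauchy–Schwarz give

$$\frac1n\sum_j\mathbb P_j(F_j)\le\frac1n\sum_j\sqrt{\frac n2\,\mathbb P_0(F_j)}\le\frac1{\sqrt2}.$$

So the average error is at least $(1-1/\sqrt2)Hu/9$. The claim follows from $H-1\ge H/2$ and $\log(n/2)\ge\frac16\log(2S)$. Q.E.D.

**Proof of Theorem 3:** The schedule $\alpha^*$ has $1/\alpha^*_t-1/\alpha^*_{t-1}=2/(3H)$ and $\alpha^*_T\le3H/(2T)$. The error never exceeds $H$, and $7\sqrt{3/2}<9$. So Theorem 1 with $\delta=1$ gives the upper bound.

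For $A=1$, the lower bound follows from Lemma 3. For $A\ge2$, let the environment play $M^\circ$ with probability $9/10$, padded to $S$ states with absorbing states. With probability $1/10$ it plays a uniformly chosen $M_j$. Apply Theorem 2 and Lemma 3, together with

$$\min\{H,x\}+\min\{H,y\}\ge\min\{H,\sqrt{x^2+y^2}\}.$$

For sample-dependent rates and weights, replace $M^\circ$ by the MDP of Corollary 1, and note that $0.9/64800>10^{-5}$. Q.E.D.

### 5.2 - Discussion of Results

For $\varepsilon<10^{-5}H$, optimally tuned Q-learning reaches worst-case expected error $\varepsilon$ after

$$\Theta\Big(\frac{H^4\log A+H^3\log S}{\varepsilon^2}\Big)$$

rounds. The first term is the cost of overestimation, and no schedule or average removes it. In particular, the $H^3$ guarantee for Polyak–Ruppert averaging cannot hold uniformly over all MDPs.

By Lemma 3, every estimator pays the second term. Plain Q-learning is therefore minimax optimal up to an absolute constant whenever $H\log A\le\log(2S)$. This includes temporal difference learning, where $A=1$. For that case the bound of Li et al. (2024) has an additional factor of at least $\log^3T$.

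## 6 - Theorem 4

*Fix $A\ge2$, and let $m$ be the expected maximum of $A$ independent standard normal variables. Let the environment choose a one-state MDP with rewards $N(\mu_a,1)$, where $\mu\in[-1,1]^A$. As $H\to\infty$ and $T/H\to\infty$, the following hold.*

*(a) Against $\mu^*=(-1,\dots,-1)$, every schedule has loss at least $\big(\frac{3\sqrt3}4-o(1)\big)\,m\sqrt{H^3/T}$, uniformly over schedules.*

*(b) For fixed $c>1/2$, the schedule $\alpha_t=cH/(t+cH)$ has worst-case loss*

$$\big(F(c)+o(1)\big)\,m\sqrt{H^3/T},\qquad F(c)=\frac{\sqrt2\,c^{3/2}}{2c-1}.$$

*The function $F$ has its unique minimum $3\sqrt3/4$ at $c=3/2$. Hence $(\alpha^*,\mu^*)$ is a Nash equilibrium up to a factor $1+o(1)$.*

**Lemma 4:** Let $x_0=0$ and $b_0>0$. For any schedule define

$$x_t=\sqrt{(1-\alpha_t)^2x_{t-1}^2+\alpha_t^2},\qquad b_t=b_{t-1}+\frac{\alpha_t}H(x_{t-1}-b_{t-1}),\qquad y_t=b_t+\frac{x_t}{2H}.$$

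Then for every $\epsilon\in(0,1/4]$,

$$y_T^{-2}\le\max\{b_0^{-2},\,4\epsilon^{-2}\}+\frac{16\,T}{27(1-3\epsilon^2)H}.$$

Proof: Write $x,b,y$ for the values at time $t-1$, and $\alpha=\alpha_t$. The number $x_t$ is the length of the plane vector $((1-\alpha)x,\alpha)$. Projecting on the direction with angle $\theta\in[0,\pi/2]$ gives $x_t\ge(1-\alpha)x\cos\theta+\alpha\sin\theta$. Hence

$$2H(y_t-y)\ge\alpha(x-2b+\sin\theta)-x(1-\cos\theta).\tag{9}$$

If $y>\epsilon$, take $\theta=0$. Then $y_t\ge y-b/H\ge y/2$, so $y_t^{-2}\le4\epsilon^{-2}$.

If $y\le\epsilon$, take $\sin\theta=(2b-x)_+\le2\epsilon$. The first term in Eqn(9) is then nonnegative for every $\alpha$. For the second term, use

$$1-\cos\theta=\frac{\sin^2\theta}{1+\cos\theta}\le\frac{\sin^2\theta}{2-4\epsilon^2}\qquad\text{and}\qquad\max_{x\ge0}x(2b-x)_+^2=\frac{32}{27}b^3.$$

Since $b\le y$, we obtain $y_t\ge y(1-ky^2/H)$ with $k=8/(27(1-2\epsilon^2))\le1$. Therefore

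$$y_t^{-2}\le\frac{y^{-2}}{1-2ky^2/H}\le y^{-2}+\frac{2k}{(1-\epsilon^2)H}\le y^{-2}+\frac{16}{27(1-3\epsilon^2)H}.$$

Induction on $t$ completes the proof. Q.E.D.

**Proof of Theorem 4:** Let $\xi_t(a)$ be the centered rewards. Define $N_0=0$ and $N_t=(1-\alpha_t)N_{t-1}+\alpha_t\xi_t$. The entries of $N_t$ are independent $N(0,x_t^2)$ variables, with $x_t$ as in Lemma 4.

Suppose the initial error equals the same number $D_0$ in every entry. Then Eqn(1) gives $Q_t(a)-Q^*(a)=D_t+N_t(a)$, where

$$D_t=\Big(1-\frac{\alpha_t}H\Big)D_{t-1}+\alpha_t\gamma W_{t-1},\qquad W_t=\max_a\big(Q^*(a)-V^*+N_t(a)\big).\tag{10}$$

We have $0\le\mathbb EW_t\le mx_t$, with equality on the right when all $\mu_a$ are equal.

*(a)* For $\mu^*$ we have $Q^*\equiv-H$, so $D_0=H$. By Eqn(10), $b_t=\mathbb ED_t/(\gamma Hm)$ follows the recursion of Lemma 4, with $b_0\ge1/m$. The loss is at least

$$\mathbb E\big[D_T+\max_aN_T(a)\big]=\gamma Hm\,b_T+m\,x_T\ge\gamma Hm\,y_T.$$

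Apply Lemma 4, pass to the limit in $H$ and $T$, and then let $\epsilon\to0$. The constant obtained is $\sqrt{27/16}=3\sqrt3/4$.

*(b)* Put $n=cH$, and assume $n\ge2$. Constants below may depend on $c$ and $A$. Taking logarithms of the product shows that, uniformly in $0\le t\le T$,

$$\frac{\Pi_T}{\Pi_t}=\big(1+O(1/n)\big)\Big(\frac{n+t}{n+T}\Big)^c.$$

Starting from $Q^*$ instead of 0 changes $Q_T$ by at most $H\Pi_T=O(H(H/T)^c)=o(\sqrt{H^3/T})$. We may therefore start from $Q^*$, so that Eqn(10) holds with $D_0=0$.

By contraction, changing $\xi_t$ by a vector $v$ changes $Q_T$ by at most $\alpha_t(\Pi_T/\Pi_t)\|v\|$. The Gaussian Poincaré inequality says that a function of independent standard normals with Euclidean Lipschitz constant $\lambda$ has variance at most $\lambda^2$. It gives

$$\operatorname{Var}Q_T(a)\le\sum_{t=1}^T\big(\alpha_t\Pi_T/\Pi_t\big)^2=O(H^2/T)=o(H^3/T).$$

Thus the loss is $\mathbb ED_T+o(\sqrt{H^3/T})$, uniformly in $\mu$. By Eqn(10),

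$$\sup_\mu\mathbb ED_T=\gamma m\sum_{t=2}^T\alpha_t\frac{\Pi_T}{\Pi_t}\,x_{t-1}.\tag{11}$$

Let $\nu=n^2/(2n-1)$, so that $(t+n)^2x_t^2=t^2x_{t-1}^2+(2n-1)\nu$. We claim that

$$\frac\nu{t+n}\le x_t^2\le\frac\nu t\qquad(t\ge1).$$

This holds at $t=1$ because $n\ge2$. For $t\ge2$ it follows by induction from

$$\frac{t^2}{t+n-1}+2n-1\ge t+n\qquad\text{and}\qquad\frac{t^2}{t-1}+2n-1\le\frac{(t+n)^2}t.$$

Fix a large $K$. In the sum of Eqn(11), the terms with $t\le Kn$ contribute $O_K(n\sqrt\nu\,n^{c-1/2}T^{-c})=o(n\sqrt{\nu/T})$. Each remaining term equals $n\sqrt\nu\,T^{-c}t^{c-3/2}$ times $1+O(1/K+1/n)$. Summing, and letting $K\to\infty$ last, we get

$$\sup_\mu\mathbb ED_T=(1+o(1))\,\frac{m\,n\sqrt\nu}{(c-\frac12)\sqrt T}=\big(F(c)+o(1)\big)\,m\sqrt{H^3/T}.$$

Finally, $F'(c)/F(c)=(2c-3)/(2c(2c-1))$, so the unique minimum is at $c=3/2$. Q.E.D.

## 7 - Stability Analysis

This section measures the cost of departing from the equilibrium.

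First consider a rate that does not vanish. Take one state, one action and rewards uniform on $[0,1]$. Given the past, $Q_T$ is uniform on an interval of length $\alpha_T$, so

$$\mathbb E|Q_T-Q^*|\ge\alpha_T/4.$$

A limiting rate of $0.707$ therefore leaves an error above $0.17$ for all large $T$. The same is true throughout the window $[1/\sqrt2,\sqrt3/2]$ proposed by Osei Bonsu (2024). Equation (4) of that paper sets $\alpha^2$ equal to the average reward, so its limit $1/\sqrt2$ corresponds to rewards of mean $1/2$.

Next consider $\alpha_t=cH/(t+cH)$. In the game of Theorem 4, using $c$ in place of $3/2$ multiplies the required number of rounds asymptotically by

$$\Big(\frac{F(c)}{F(3/2)}\Big)^2=\frac{32\,c^3}{27\,(2c-1)^2}.$$

This factor diverges as $c$ decreases to $1/2$, the classical stability threshold of stochastic approximation. It equals $32/27$ at the customary choice $c=1$. Since $c^3-(2c-1)^2=(c-1)(c^2-3c+1)$, it is at most $32/27$ exactly when

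$$1\le c\le\frac{3+\sqrt5}2.$$

For every $c\ge1$, Theorem 1 also bounds the loss by $7\sqrt c\,\mathcal E$ on all MDPs with rewards in $[0,1]$.

## 8 - Conclusions

We have determined the worst-case error of optimally tuned synchronous Q-learning up to absolute constants, simultaneously in $S$, $A$, $\gamma$ and $T$. The schedule $\alpha_t=1/(1+\frac23(1-\gamma)t)$ attains it using only knowledge of $\gamma$. The same schedule attains the exact asymptotic value of the one-state Gaussian game.

The results have several limitations. The constants in Theorem 3 are not optimized, and we do not claim that $3/2$ is the exactly optimal coefficient for general MDPs. The lower bound for sample-dependent rates requires a large state space. Rates that differ between state–action pairs, and learning from a single trajectory, are not covered and are natural subjects for further work.
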